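# Exponential Rates for the MDS-induced Support Vector Machine via the Fermat Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan and Zang (2026) classify partially labeled data by applying multidimensional scaling (MDS) to the Fermat distance and training a linear support vector machine (SVM) on the resulting coordinates. They leave open how this classifier benefits from the cluster assumption. We answer this question by proving a minimum principle for the squared Fermat distance, which limits the influence of labels outside a cluster. For a large power $\alpha$ and a suitable target dimension, the expected excess risk within density clusters decays exponentially with the labeled sample size, up to a term that vanishes as the unlabeled sample grows. No margin condition is imposed away from the clusters. The exponent has the optimal order, whereas on the same class of distributions no supervised classifier improves on a coin toss in the worst case. Both tuning requirements are real. With the largest target dimension, additional unlabeled data can make the classifier inconsistent. With a small power, it can fail on perfectly separated clusters.

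**Key words**: clusters; hinge loss; minimax rates; multidimensional scaling; ultrametrics.

## 1 Introduction

When labels are expensive, one hopes to learn the shape of the classes from unlabeled data and to use the labels mainly to name them. The cluster assumption expresses this hope: the more probable label does not change within a connected region of high density. The power-$\alpha$ Fermat distance converts the assumption into geometry, because it makes travel through regions of low density costly.

Tan and Zang (2026) built two kinds of classifiers on this distance. For a weighted nearest neighbor rule, they bounded the expected excess risk within clusters by $\exp\{-Cn_\ell/\log n_\ell\}$ plus an estimation term, where $n_\ell$ is the number of labels. Their FD-SVM, a linear SVM on MDS coordinates of large dimension, was more accurate than that rule in all of their real data experiments, but it came with no guarantee. They pointed out the obstacle: the hinge loss involves the low-density regions, about which the cluster assumption says nothing. There is also a second obstacle. The Fermat distance is generally not Euclidean, so MDS changes it.

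Our starting point is that the normalized squared Fermat distance satisfies the ultrametric inequality up to an additive error $2/\alpha$. We show that linear combinations of such a kernel obey a minimum principle, with an error that does not grow with the number of points. The optimality conditions of the SVM then allow a comparison with a barrier function supported near a single cluster. Our contributions are as follows.

- We prove a finite-sample bound for FD-SVM that holds for any covariate distribution without atoms and any connected adjacency graph (Theorem 2). It accounts for the distortion caused by MDS, and its constants do not involve the dimension.

- We deduce the rate $\exp(-Cn_\ell)$, plus an estimation term, within clusters (Theorem 3). For large $\alpha$, this covers the components of any density level set, however small the density contrast (Corollary 1). The exponent has the optimal order, and supervised learning on the same class is impossible (Theorem 1).

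- We identify two ways in which FD-SVM fails. If all MDS coordinates are kept, it is consistent when the pooled sample size is $o(n_\ell^2)$, but it can be inconsistent when the unlabeled sample is much larger (Theorem 4). Also, the power must grow at least linearly with the number of clusters (Theorem 5).

Section 2 gives the model and the lower bounds, and Section 3 defines the classifier. Upper bounds are in Section 4, counterexamples in Section 5, and a discussion in Section 6. All proofs are in the Supplementary Material that follows.

### 1.1 Related Work

Rigollet (2007) formalized the cluster assumption through density level sets and obtained exponential rates in $n_\ell$ by estimating those sets. Singh et al. (2008) and Azizyan et al. (2013) separated semi-supervised from supervised learning by using narrow gaps between clusters. Our lower bound uses the same idea. Convergence of the sample Fermat distance is due to Hwang et al. (2016), Groisman et al. (2022) and Fernández et al. (2023). Fischer et al. (2003) built a kernel from the ultrametric that corresponds to $\alpha=\infty$. Chapelle and Zien (2005) combined a softened version of it with MDS and an SVM, without a risk bound.

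Fast rates for the SVM were obtained by Steinwart and Scovel (2007), and exponential rates for smooth losses by Koltchinskii and Beznosova (2005). The closest result to ours is the exponential rate of Cabannes and Vigogna (2023) for the hinge loss. It uses a fixed positive definite kernel and a global low-noise condition, and it assumes that some function of bounded norm nearly minimizes the hinge risk. Our kernel is computed from the data, and the labels away from the clusters are arbitrary.

Removing negative eigenvalues is a standard treatment of indefinite kernels (Chen et al., 2009). Sibson (1979) suggested also removing the positive eigenvalues of comparable size, and our choice of target dimension follows this advice. Population limits of MDS were studied by Kroshnin et al. (2022) and Lim and Mémoli (2022). Ma and Stepanov (2024) showed that the limit operator is not trace class on odd-dimensional projective spaces of dimension at least three. Theorem 4 combines that phenomenon with the bias of the SVM in high dimension (Hall et al., 2005). Nadler et al. (2009) found a different degeneracy for Laplacian regularization.

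Maximum principles for exact ultrametrics are known (Dellacherie et al., 2014). Polygonal inequalities for small powers of a metric, and the obstruction posed by complete bipartite graphs, go back to Deza and Maehara (1990).

## 2 Model and Lower Bound

### 2.1 Model and Data

Let $(X_i,Y_i)$, $i\le n=n_\ell+n_u$, be i.i.d. copies of $(X,Y)\in\mathbb R^D\times\{-1,1\}$, with $n_u\geq1$. We observe all covariates and the first $n_\ell$ labels. Put $\eta(x)=P(Y=1\mid X=x)$, and let $h^*$ be the Bayes classifier.

**(A1)** (Manifold Assumption) $X$ has a smooth positive density $f$ on a smooth, compact, connected submanifold $\mathcal M\subset\mathbb R^D$ without boundary, of dimension $d\ge2$.

For $\alpha>1$, define the Fermat distance and its normalized square by
$$
d_\alpha(x,x')=\Big(\inf\int f^{-(\alpha-1)/d}\,ds\Big)^{1/\alpha},\qquad
\rho(x,x')=\frac{d_\alpha(x,x')^2}{\max d_\alpha^2},
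$$
where the infimum is over paths in $\mathcal M$ from $x$ to $x'$. We omit the percolation constant, which cancels in $\rho$.

Let $T_1,\dots,T_J$ be disjoint closed subsets of $\mathcal M$, called clusters. They are unknown to the classifier. We evaluate a classifier at the unlabeled point $X_n$; a future observation is handled by adding it to the pooled sample. The expected excess risk within clusters is
$$
\mathcal E(\hat h)=E\Big[|2\eta(X_n)-1|\,\mathbf 1\{\hat h(X_n)\ne h^*(X_n),\ X_n\in\textstyle\bigcup_jT_j\}\Big].
$$

### 2.2 Assumptions and Lower Bound

Fix a margin $\gamma$, a mass $\mu$ and a gap $\sigma$, all in $(0,1]$. Fix also
$$
\Lambda\ge\frac1{\gamma\mu\sigma},\qquad \beta=(100\Lambda)^{-2}. \tag{2.1}
$$
The number $\Lambda$ will be the cost parameter of the SVM.

**(A2)** (Cluster Assumption) For each cluster $T$, there are a label $y$, a radius $r\in[0,1-12\sigma]$ and a set $S$ with $P(X\in S)\ge2\mu$ such that, for all $x\in T$ and $z\in S$:

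(i) $y\{2\eta(x')-1\}\ge\gamma$ whenever $\rho(x,x')<r+12\sigma$;

(ii) $\rho(x,z)\le r$;

(iii) $P\{\rho(z,X)<r-\sigma/2\}\le\beta/4$.

Condition (i) extends the margin a little beyond the cluster. Conditions (ii) and (iii) ask for a set near the cluster whose points are mostly about as far from one another as from the cluster. The next example and proposition give two situations in which they hold.

**Example 1** (Tight clusters). Let $\alpha\ge4$ and $\sigma\le1/30$. Suppose that each cluster has probability at least $2\mu$ and $\rho$-diameter at most $\sigma/2$. Suppose also that its signed margin is at least $\gamma$ within distance $\frac15\max d_\alpha^\alpha$ of it, in the metric $d_\alpha^\alpha$. Then (A2) holds with $S=T$ and $r=\sigma/2$, since (iii) is vacuous and $5^{-2/\alpha}>12.5\sigma$.

**Proposition 1** (Density clusters). *Assume (A1), and let $\eta$ be continuous. Let $T_1,\dots,T_J$ be connected components of $\{f\ge\kappa\}$, where $\kappa>\min f$, and suppose that $|2\eta-1|>\gamma$ on them. Then there are $\mu,\sigma>0$ such that, for every $\Lambda$ in (2.1), (A2) holds for all sufficiently large $\alpha$.*

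The proof is in Section A of the Supplementary Material. These are the clusters of Rigollet (2007), with the margin condition of Tan and Zang (2026). Unlike the Fermat-convex clusters of the latter paper, they do not depend on $\alpha$.

For fixed $\mathcal M$ and $\alpha$, let $\mathcal P$ be the class of distributions, together with their clusters, that satisfy (A1) and (A2).

**Theorem 1.** *Let $\alpha\ge4$, $\gamma\le1/2$, $\mu\le1/8$ and $\sigma\le1/30$. For all $n_\ell$ and $n_u$:*

*(a) every classifier trained on the labeled sample alone satisfies $\sup_{\mathcal P}\mathcal E(\hat h)\ge\gamma/2$;*

*(b) every classifier, even one that knows $f$, satisfies $\sup_{\mathcal P}\mathcal E(\hat h)\ge(\gamma/8)\exp(-3\gamma^2n_\ell)$.*

The proof is in Section B. For the distributions used there, $\gamma/2$ is at least the excess risk of a coin toss.

## 3 Semi-supervised Classification

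### 3.1 Estimation of Fermat Distance

Let $G$ be a connected graph on the pooled covariates, built from them without regard to their order. Let $\hat d(X_i,X_j)^\alpha$ be the shortest path distance in $G$ when the edge $\{x,x'\}$ has length $\|x-x'\|^\alpha$. Put $\hat\rho=\hat d^{\,2}/\max\hat d^{\,2}$.

The triangle inequality for $\hat d^{\,\alpha}$ gives $\hat\rho(u,w)\le2^{2/\alpha}\max\{\hat\rho(u,v),\hat\rho(v,w)\}$. Since $2^t\le1+t$ on $[0,1]$, for $\alpha\ge2$ we obtain
$$
\hat\rho(u,w)\le\max\{\hat\rho(u,v),\hat\rho(v,w)\}+\varepsilon\quad\text{for all }u,v,w,\qquad \varepsilon=2/\alpha. \tag{3.1}
$$

**Proposition 2.** *Assume (A1), and let $G$ be complete. For $t>0$ and $0<a<1/\{\alpha(d+2\alpha)\}$, there is $\theta>0$ such that, for all large $n$,*
$$
P\Big(\max_{i,j\le n}|\hat\rho(X_i,X_j)-\rho(X_i,X_j)|>t\Big)\le\exp(-\theta n^a).
$$

Fernández et al. (2023, Proposition 5) prove this bound for $\max|n^{(\alpha-1)/d}\hat d^{\,\alpha}-C_{\alpha,d}\,d_\alpha^\alpha|$, with a constant $C_{\alpha,d}>0$. Proposition 2 follows because $t\mapsto t^{2/\alpha}$ is uniformly continuous on bounded sets, and because the sample misses a fixed neighborhood of either end of a diameter with exponentially small probability.

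### 3.2 MDS-induced SVM

We take MDS to be classical scaling. Let $P_n$ be the empirical distribution of the pooled covariates, and put
$$
K(x,x')=-\iint\hat\rho\;d(\delta_x-P_n)\,d(\delta_{x'}-P_n).
$$
Thus $K$ is the doubly centered matrix $-\hat\rho$, and $|K|\le2$. Regard it as an integral operator on $L^2(P_n)$, with eigenvalues $\lambda_k$ and orthonormal eigenfunctions $\phi_k$. For a threshold $\zeta\ge0$, the MDS coordinates and their Gram matrix are
$$
\Phi(x)=\big(\sqrt{\lambda_k}\,\phi_k(x)\big)_{\lambda_k>\zeta},\qquad K_\zeta(x,x')=\langle\Phi(x),\Phi(x')\rangle .
$$
The choice $\zeta=0$ gives the largest target dimension. If $\hat d$ is Euclidean, this choice gives, up to scale, the isometric embedding that Tan and Zang (2026) aim for.

FD-SVM predicts $\hat h(x)=1$ if $\hat g(x)=\langle\omega,\Phi(x)\rangle+b>0$, and $-1$ otherwise, where $(\omega,b)$ minimizes
$$
\tfrac12\|\omega\|^2+\tau\sum_{i\le n_\ell}\big[1-Y_i\{\langle\omega,\Phi(X_i)\rangle+b\}\big]_+,\qquad\tau=\Lambda/n_\ell. \tag{3.2}
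$$
Among optimal intercepts, we take the one closest to zero. By duality, $\hat g=b+\sum_{i\le n_\ell}c_iK_\zeta(\cdot,X_i)$, where
$$
\sum_ic_i=0,\qquad 0\le Y_ic_i\le\tau,\qquad
Y_ic_i=\begin{cases}\tau&\text{if }Y_i\hat g(X_i)<1,\\0&\text{if }Y_i\hat g(X_i)>1.\end{cases} \tag{3.3}
$$

## 4 Upper Bounds

Our main tool concerns any kernel that satisfies (3.1).

**Proposition 3** (Minimum principle). *Let $\varrho$ be a symmetric real kernel on a set $\mathcal X$ that satisfies the inequality in (3.1). Its diagonal need not vanish. Let $\nu\ne0$ be a finitely supported signed measure of total mass zero, and put $V(x)=-\int\varrho(x,\cdot)\,d\nu$. Then*

*(a) $\int V\,d\nu\ge-\varepsilon\|\nu\|_1^2/2$;*

*(b) $V(x)\ge\min\{V(z):\nu(z)<0\}-\varepsilon\|\nu\|_1$ for every $x\in\mathcal X$.*

Part (b) will control the SVM. Part (a) controls the distortion caused by MDS, as follows. With the convention $\varepsilon/0=\infty$, put
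$$
Q=1+\min\{\varepsilon/\zeta,\ \sqrt{\varepsilon n}\}.
$$

**Proposition 4.** *If $\alpha\ge8$, then every pooled covariate $x$ satisfies*
$$
\|K_\zeta(x,\cdot)-K(x,\cdot)\|^2_{L^2(P_n)}\le3(\zeta+\varepsilon),\qquad\|\Phi(x)\|^2\le3Q .
$$

Both propositions are proved in Section C. We next state a sample version of (A2).

**Definition 1.** An unlabeled point $x$ is *protected with label $y$* if, for some $r\in[0,1-11\sigma]$:

(P1) $y\{2\eta(X_i)-1\}\ge\gamma$ for every labeled $X_i$ with $\hat\rho(x,X_i)<r+11\sigma$;

(P2) at least $\mu n_\ell$ labeled points $X_i$ satisfy both $\hat\rho(x,X_i)\le r$ and $\#\{j\le n_\ell:\hat\rho(X_i,X_j)<r-\sigma\}<\beta n_\ell$.

**Theorem 2.** *Let the law of $X$ have no atoms, let $G$ be any graph as in Section 3.1, and suppose that*
$$
\max\{2/\alpha,\ \zeta,\ 1/n_\ell\}\le\beta^2. \tag{4.1}
$$
*Then*
$$
P\{X_n\text{ is protected with some label }y,\text{ and }y\hat g(X_n)\le0\}\le7\exp\Big(-\frac{\beta n_\ell}{5Q}\Big).
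$$

The proof is in Section D. The theorem assumes nothing about the labels outside one ball around $X_n$, although these may be the large majority of all labels. Combining it with Proposition 2 gives our main result.

**Theorem 3.** *Assume (A1), (A2) and (4.1), and let $G$ be complete. Then FD-SVM satisfies*
$$
\mathcal E(\hat h)\le9\exp\Big(-\frac{\beta n_\ell}{5Q}\Big)+\Delta_n,
$$
*where $\Delta_n=P(\max_{i,j}|\hat\rho(X_i,X_j)-\rho(X_i,X_j)|>\sigma/4)$ is bounded by Proposition 2. In particular:*

*(a) if $2/\alpha\le\zeta\le\beta^2$, then $\mathcal E(\hat h)\le9\exp(-\beta n_\ell/10)+\Delta_n$ for every $n_u$;*

*(b) if $\zeta=0$, then $\mathcal E(\hat h)\to0$ whenever $n_\ell\to\infty$ and $n=o(n_\ell^2)$.*

The proof is in Section E. With $\Lambda=1/(\gamma\mu\sigma)$, part (a) gives
$$
\sup_{\mathcal P}\ \limsup_{n_u\to\infty}\ \mathcal E(\hat h)\le9\exp\{-10^{-5}(\gamma\mu\sigma)^2n_\ell\}.
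$$
For fixed $\mu$ and $\sigma$, the exponent has the order $\gamma^2n_\ell$ of Theorem 1(b), with no logarithmic loss. By Theorem 1(a), no such bound is possible without unlabeled data. Within $\mathcal P$, the dimension and the shapes of the clusters affect only $\Delta_n$, which is not uniform over the class. The target dimension in part (a) is at most $6/\zeta\le3\alpha$, because the retained eigenvalues sum to $\int\|\Phi\|^2dP_n\le6$.

Proposition 1 now gives the result for density clusters.

**Corollary 1.** *In the setting of Proposition 1, for every sufficiently large $\Lambda$ there are $C>0$ and $\alpha_0$ with the following property. For each $\alpha\ge\alpha_0$, FD-SVM with the complete graph and $\zeta=2/\alpha$ satisfies*
$$
\mathcal E(\hat h)\le9\exp(-Cn_\ell)+\exp(-\theta n^a)
$$
*for all large $n_\ell$ and $n$, with $a$ and $\theta$ as in Proposition 2.*

**Remark 1.** The proofs use the SVM only through (3.3), and $Q$ enters only through $K_\zeta-K$. Theorems 2 and 3 therefore hold with $Q=1$ if an exact isometric embedding is used. They also hold with $Q=1$ for every Karush–Kuhn–Tucker point of the possibly nonconvex dual problem with kernel $K$.

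## 5 Counterexamples

We first show that some restriction on $n$ is needed in Theorem 3(b).

**Theorem 4.** *Let $\alpha\ge4$, $\gamma\le1/2$, $\mu\le1/8$ and $\sigma\le1/30$. There is a distribution with two clusters on a four-dimensional manifold, satisfying (A1) and (A2), such that FD-SVM with the complete graph and $\zeta=0$ has*
$$
\liminf_{n_u\to\infty}\mathcal E(\hat h)\ge\gamma/64\qquad\text{for every }n_\ell .
$$
*This holds for every cost $\tau>0$, even one that depends on $n$ and on the unordered pooled covariates.*

The proof is in Section F. In this example, the MDS distances between typical points tend to infinity although $\hat\rho\le1$. The intercept then determines the prediction with probability bounded away from zero. When $\alpha$ is large, Theorem 3(a) applies to the same distribution, so removing the small eigenvalues repairs the classifier.

We next show that (A2) alone does not suffice when the power is small.

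**Theorem 5.** *Let $4\le\alpha\le1/(7\mu)$, $\gamma\le1/2$ and $\sigma\le1/30$. For every $\Lambda$ and every $\zeta>0$, there is a distribution with $2\lceil\alpha\rceil$ tight clusters on a surface, satisfying (A1) and (A2), such that FD-SVM with the complete graph has*
$$
\liminf_{n_\ell\to\infty}\ \inf_{n_u\geq 1}\ \mathcal E(\hat h)\ge1/5 .
$$

The proof is in Section G. Here the Bayes classifier is close to an eigenfunction with a negative eigenvalue, which MDS discards. For $\alpha=4$, eight clusters suffice.

## 6 Discussion

FD-SVM benefits from the cluster assumption because the Fermat distance with a large power is nearly ultrametric. Labels outside a cluster cannot push the decision function much below $-1$, and the labels near the cluster then raise it above zero. The results also support a moderate target dimension, chosen by an eigenvalue threshold, over the largest possible one.

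Our constants are large and have not been optimized. In particular, the upper bounds do not cover the value $\alpha=4$ used in the experiments of Tan and Zang (2026). Theorem 5 shows that a guarantee for that value needs further assumptions when there are many clusters. For fixed $\gamma$ and $\sigma$, we have shown that a power of order $\mu^{-1}$ is necessary and one of order $\mu^{-4}$ is sufficient. The exact order remains open, as does the exact unlabeled sample size at which the largest target dimension begins to fail.

## Supplementary Material

Throughout, we write $m=n_\ell$.

### A Proof of Proposition 1

Put $H=(\min f/f)^{2/d}\in(0,1]$ and $u=(\min f/\kappa)^{2/d}<1$. Multiplying $d_\alpha$ by a constant does not change $\rho$, so we may take $d_\alpha^\alpha=\inf\int H^{(\alpha-1)/2}ds$.

If two points are joined by a path of length at most $l$ in $\{H\le t\}$, then $d_\alpha^2\le l^{2/\alpha}t^{1-1/\alpha}$. If every path between them has length at least $l$ in $\{H\ge t\}$, the reverse inequality holds. For fixed $l>0$, the right side tends to $t$ as $\alpha\to\infty$. Applying the first bound with $t=1$, and the second near a maximizer of $H$, gives $\max d_\alpha^2\to1$. Both bounds therefore hold asymptotically for $\rho$.

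Fix a cluster $T$. It is a component of $\{H\le u\}$, and $2\eta-1$ has a constant sign $y$ on it. For $t>u$, let $T(t)$ be the component of $\{H\le t\}$ that contains $T$. A decreasing intersection of compact connected sets is connected, so $\bigcap_{t>u}T(t)=T$. By compactness, there is $\sigma>0$ such that $u+14\sigma<1$ and $y(2\eta-1)>\gamma$ on $T(u+14\sigma)$. Choose one $\sigma$ for all clusters, and put $r=u+\sigma/2$.

Let $U$ be the component of $\{H<u+\sigma/3\}$ that contains $T$. Its boundary is nonempty, and $H=u+\sigma/3$ there. Hence $U\cap\{H>u+\sigma/4\}$ contains a closed ball $S$ of positive radius. Choose $\mu$ so that $P(X\in S)\ge2\mu$ for every cluster. Now fix $\Lambda$, and hence $\beta$. We check (A2) for large $\alpha$.

(i) A path from $T$ to a point outside $T(u+14\sigma)$ must reach $\{H>u+14\sigma\}$. It therefore has length at least $\sigma/\mathrm{Lip}(H)$ in $\{H\ge u+13\sigma\}$. Since $u+13\sigma>r+12\sigma$, all such pairs eventually have $\rho\ge r+12\sigma$.

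(ii) Points of the compact set $T\cup S$ are joined within the connected open set $U$ by paths of bounded length. Since $u+\sigma/3<r$, eventually $\rho\le r$ on $T\times S$.

(iii) Choose $l>0$ so that every geodesic ball of radius $l$ centered in $S$ lies in $\{H\ge u+\sigma/4\}$ and has probability at most $\beta/4$. Eventually, every point outside such a ball is at $\rho$-distance at least $u=r-\sigma/2$ from its center. ∎

### B Proof of Theorem 1

Normalize volume to have total mass one. For a Borel set $A$, let $P_A$ be the law under which $X$ is uniform, and $2\eta-1$ equals $\gamma$ on $A$ and $-\gamma$ elsewhere. We claim that, if $A$ has volume in $[1/3,2/3]$, then $P_A$ is a total variation limit of members of $\mathcal P$ whose clusters have total probability tending to one.

Approximate $A$ in volume by finitely many disjoint closed balls, and join them by thin tubes along a tree. This gives a smoothly embedded closed ball $\Omega$ that approximates $A$. Its complement is connected because $d\ge2$. Let $s$ be the signed distance to $\partial\Omega$, and let $T_1,T_2$ be the two components of the complement of a thin collar $\{|s|<s_0\}$. Take an even smooth probability density $\chi$ supported on $[-s_0,s_0]$, and put
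$$
f\propto\{1+B\chi(s)\}^{-d/(\alpha-1)} .
$$
Let $2\eta-1$ equal $\gamma$ on $\Omega$ and $-\gamma$ elsewhere.

Up to scale, $d_\alpha^\alpha$ is the path metric with weight $1+B\chi(s)$. As $B\to\infty$, the diameters of $T_1$ and $T_2$ stay bounded, while each is at distance at least $B/2$ from $\partial\Omega$. Every point is within $tB+O(1)$ of $T_1$ and within $(1-t)B+O(1)$ of $T_2$ for some $t\in[0,1]$, so the diameter is at most $B+O(1)$. Example 1 applies for large $B$. The collar can have arbitrarily small volume, which proves the claim.

(a) Divide $\mathcal M$ into $N$ cells of equal volume, and put each cell in $A$ independently with probability $1/2$. The cell of $X_n$ contains no labeled point with probability $(1-1/N)^m$. The excess risk over $\mathcal M$ of a supervised classifier, averaged over $A$, is therefore at least $(\gamma/2)(1-1/N)^m$. As $N\to\infty$, the volume of $A$ lies in $[1/3,2/3]$ with probability tending to one. For fixed $m$, excess risk is continuous in total variation, so the claim gives (a).

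(b) Take one of the laws constructed above, and the law obtained from it by reversing all labels. They share $f$ and their clusters, which have total probability at least $1/2$. Given the covariates, the Kullback–Leibler divergence between the two label distributions is $m\gamma\log\{(1+\gamma)/(1-\gamma)\}\le3\gamma^2m$. By the Bretagnolle–Huber inequality, the two probabilities of disagreeing with the Bayes classifier at $X_n$ sum to at least $\frac12\exp(-3\gamma^2m)$. This gives (b). ∎

### C Proofs of Propositions 3 and 4

*Proof of Proposition 3.* Among pairs consisting of a positive and a negative atom of $\nu$, choose one that minimizes $\varrho$. Remove equal mass from both atoms until one is exhausted, and repeat. This gives $\nu=\sum_{s=1}^qt_s(\delta_{x_s^+}-\delta_{x_s^-})$, with $t_s>0$, $\sum_st_s=\|\nu\|_1/2$ and
$$
\varrho(x_s^+,x_s^-)\le\varrho(x_{s'}^+,x_{s''}^-)\qquad\text{whenever }s',s''\ge s. \tag{C.1}
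$$

(a) For $s\le s'$, (3.1) and (C.1) give
$$
\varrho(x_s^+,x_{s'}^+)\le\varrho(x_s^-,x_{s'}^+)+\varepsilon,\qquad
\varrho(x_s^-,x_{s'}^-)\le\varrho(x_s^+,x_{s'}^-)+\varepsilon .
$$
By symmetry, every ordered pair $(s,s')$ contributes at least $-2\varepsilon t_st_{s'}$ to $\int V\,d\nu$. Summing proves (a).

(b) Let $s^*$ be the first $s$ for which $\min_{s'\ge s}\varrho(x,x_{s'}^-)<\varrho(x_s^+,x_s^-)$, and let $z$ be a point $x_{s'}^-$ attaining this minimum. If there is no such $s$, put $s^*=q+1$ and $z=x_q^-$. In either case $\nu(z)<0$.

For $s<s^*$, both $\varrho(x,x_s^-)$ and $\varrho(z,x_s^+)$ are at least $\varrho(x_s^+,x_s^-)$. Hence
$$
\varrho(x,x_s^+)\le\varrho(x,x_s^-)+\varepsilon,\qquad\varrho(z,x_s^-)\le\varrho(z,x_s^+)+\varepsilon .
$$
For $s\ge s^*$, both $\varrho(z,x_s^+)$ and $\varrho(x,x_s^-)$ are at least $\varrho(x,z)$. Hence
$$
\varrho(x,x_s^+)\le\varrho(z,x_s^+)+\varepsilon,\qquad\varrho(z,x_s^-)\le\varrho(x,x_s^-)+\varepsilon .
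$$
Adding the two inequalities for each $s$ gives
$$
V(x)-V(z)=\sum_st_s\{\varrho(x,x_s^-)+\varrho(z,x_s^+)-\varrho(x,x_s^+)-\varrho(z,x_s^-)\}\ge-\varepsilon\|\nu\|_1. \qquad∎
$$

*Proof of Proposition 4.* Inner products and norms of functions are those of $L^2(P_n)$. Put $k_x=K(x,\cdot)$. For $v$ of mean zero and $t\in\mathbb R$, apply Proposition 3(a) to $\nu=t(\delta_x-P_n)-vP_n$. Since $\|\nu\|_1^2/2\le4t^2+\|v\|^2$,
$$
\{K(x,x)+4\varepsilon\}t^2-2t\langle k_x,v\rangle+\langle v,Kv\rangle+\varepsilon\|v\|^2\ge0 .
$$
The leading coefficient is at most 3, so
$$
\langle k_x,v\rangle^2\le3\{\langle v,Kv\rangle+\varepsilon\|v\|^2\}. \tag{C.2}
$$
This extends to all $v$, because $K$ annihilates constants.

First take $v=k_x-K_\zeta(x,\cdot)$, the projection of $k_x$ on the eigenspaces with $\lambda_k\le\zeta$. Then $\|v\|^4\le3(\zeta+\varepsilon)\|v\|^2$, which is the first bound.

Next take $v=\sum_{\lambda_k>\zeta}\phi_k(x)\phi_k$, and put $A=\|\Phi(x)\|^2$. Then $\langle k_x,v\rangle=\langle v,Kv\rangle=A$ and $\|v\|^2\le\min\{A/\zeta,n\}$. By (C.2), $A\le3+\min\{3\varepsilon/\zeta,\sqrt{3\varepsilon n}\}\le3Q$. ∎

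### D Proof of Theorem 2

We group the labeled points into blocks to average out label noise, subtract a barrier from the decision function, and apply the minimum principle.

**Step 1: blocks.** Let $\mathcal X=\{X_1,\dots,X_n\}\times[0,1]$, identify $x$ with $(x,0)$, and put
$$
\varrho\{(x,t),(x',t')\}=\max\{t,t',\hat\rho(x,x')\}.
$$
This kernel extends $\hat\rho$, takes values in $[0,1]$ and satisfies (3.1).

Let $L=\lceil\beta m\rceil$. While at least $L$ labeled points remain, remove $L$ of them with the smallest $\hat\rho$-diameter. Call their index set $I_k$ and their diameter $t_k$. Any leftover points form a last block, for which we set $t_k=1$. There are at most $2/\beta$ blocks. Pick a point $z_k$ of each block, and call $v_k=(z_k,t_k)$ its center. All these choices are made without using the labels. For $i\in I_k$ and $w\in\mathcal X$, we have $\varrho(v_k,X_i)=t_k\le\varrho(v_k,w)$.

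We claim that, for every $w\in\mathcal X$,
$$
\sum_k\sum_{i\in I_k}|\varrho(w,X_i)-\varrho(w,v_k)|\le L+2\varepsilon m\le2\beta m. \tag{D.1}
$$
Write $k(i)$ for the block of $i$. By (3.1), with $k=k(i)$,
$$
\varrho(w,X_i)\le\varrho(w,v_k)+\varepsilon,\qquad\varrho(w,v_k)\le\max\{\varrho(w,X_i),t_k\}+\varepsilon .
$$
The left side of (D.1) is thus at most $2\varepsilon m$ plus
$$
\sum_i\{t_{k(i)}-\varepsilon-\varrho(w,X_i)\}_+=\int_0^1\#\{i:\varrho(w,X_i)\le t<t_{k(i)}-\varepsilon\}\,dt .
$$
The points counted at level $t$ have diameter at most $t+\varepsilon$. They were all available when the first block $I_k$ containing one of them was formed, and $t_k>t+\varepsilon$. Hence there are fewer than $L$ of them. This proves the first inequality of (D.1), and (4.1) gives the second.

**Step 2: concentration.** Put $\xi_i=Y_i-\{2\eta(X_i)-1\}$, and define
$$
\Xi=\frac1m\sum_k\Big|\sum_{i\in I_k}\xi_i\Big|,\qquad
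W(x)=\frac1m\sum_{j\le m}|(K_\zeta-K)(x,X_j)|,\qquad
\overline W=\frac1m\sum_{i\le m}W(X_i).
$$
Given the covariates, the mean of $\Xi$ is at most $\{2/(\beta m)\}^{1/2}\le\sqrt{2\beta}$. Changing one label changes $\Xi$ by at most $2/m$. The bounded differences inequality gives $P(\Xi>3\sqrt\beta)\le\exp(-\beta m/2)$.

By Proposition 4, the entries of $|K_\zeta-K|$ are at most $5Q$, and each row has mean at most $\sqrt6\,\beta$. Fix $i\le n$, and condition on the unordered pooled covariates and on $X_i$. The labeled points other than $X_i$ are then drawn without replacement from the remaining $n-1$ points. The moment generating function of a sum drawn without replacement is at most that of the sum drawn with replacement (Hoeffding, 1963, Theorem 4). Using $\exp(t)\le1+1.8t$ on $[0,1]$, and bounding a possible diagonal term by $5Q$, we get
$$
E\exp\{mW(X_i)/(5Q)\}\le\exp(1+\beta m/Q).
$$
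By convexity, the same bound holds for $\overline W$. Markov's inequality now shows that
$$
\Xi\le3\sqrt\beta,\qquad\overline W\le6\beta,\qquad W(X_n)\le6\beta \tag{D.2}
$$
hold outside an event of probability at most $7\exp\{-\beta m/(5Q)\}$.

The rest of the proof is deterministic. Assume (D.2), and let $x=X_n$ be protected. By symmetry, take its label to be $y=1$. We show that $\hat g(x)>0$.

**Step 3: error terms.** Since $\sum_ic_i=0$, there is a constant $b'$ such that the function
$$
g=b'-\sum_{i\le m}c_i\varrho(\cdot,X_i)
$$
on $\mathcal X$ equals $b+\sum_ic_iK(\cdot,X_i)$ at the pooled covariates. At those points, $|\hat g-g|\le\Lambda W$. Put
$$
q_k=\sum_{i\in I_k}c_i,\qquad
e_k=\tau\Big|\sum_{i\in I_k}\xi_i\Big|+10\tau\sum_{i\in I_k}|\hat g(X_i)-g(v_k)|,\qquad\bar e=\sum_ke_k .
$$
By (D.1) and $\sum_i|c_i|\le\Lambda$, we have $\sum_i|g(X_i)-g(v_{k(i)})|\le2\Lambda\beta m$. Together with (D.2), this gives
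$$
\bar e\le3\Lambda\sqrt\beta+80\Lambda^2\beta\le0.04. \tag{D.3}
$$

**Step 4: the barrier.** Call block $k$ an *anchor* if $\varrho(x,v_k)\le r+\sigma$ and $t_k\ge r-\sigma$. Every point counted in (P2) lies in a block with $t_k\ge r-\sigma$. By (D.1), at most $2\beta m/\sigma\le\mu m/2$ of those points lie in blocks with $\varrho(x,v_k)>r+\sigma$. The anchors therefore contain at least $\mu m/2$ points.

Choose weights $a_k\ge0$, supported on the anchors and with sum $3/(20\sigma)$, as follows. If some anchor has $g(v_k)>1/2$, put all the weight on one such anchor. Otherwise, take $a_k$ proportional to $|I_k|$ on the anchors. Since $\Lambda\gamma\mu\sigma\ge1$, in both cases
$$
g(v_k)\le1/2\quad\Longrightarrow\quad a_k\le\tau\gamma|I_k|. \tag{D.4}
$$
For an anchor, put $v_k'=(z_k,r+9\sigma)$. Because $t_k\le\varrho(x,v_k)\le r+\sigma$, we can write the barrier as
$$
\psi(w)=\sum_ka_k\{r+9\sigma-\varrho(w,v_k)\}_+=\sum_ka_k\{\varrho(w,v_k')-\varrho(w,v_k)\}.
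$$
The definition of an anchor gives
$$
0\le\psi\le3/2,\qquad\psi(x)\ge6/5,\qquad\psi(v_k)\ge8\sigma a_k .
$$
If $\psi(v_k)>0$, then (3.1) gives $\varrho(x,v_k)<r+9\sigma+\varepsilon$. A second application gives $\varrho(x,X_i)<r+9\sigma+2\varepsilon\le r+11\sigma$ for all $i\in I_k$. Thus (P1) applies to the whole block.

**Step 5: the sign of the coefficients.** Call block $k$ *low* if $g(v_k)-\psi(v_k)<-1.1$. We claim that every low block satisfies
$$
q_k+e_k\ge a_k. \tag{D.5}
$$

Suppose first that $\psi(v_k)=0$. Then $a_k=0$ and $g(v_k)<-1.1$. By (3.3), $c_i<0$ implies $\hat g(X_i)\ge-1$. Hence $c_i\ge-10\tau|\hat g(X_i)-g(v_k)|$ for every $i\in I_k$, and (D.5) follows.

Suppose next that $\psi(v_k)>0$. Then $g(v_k)<1/2$. By (3.3), for $i\in I_k$,
$$
c_i\ge\tau Y_i-\tau\mathbf 1\{\hat g(X_i)\ge1\}\ge\tau Y_i-10\tau|\hat g(X_i)-g(v_k)| .
$$
Summing and using (P1) gives $q_k+e_k\ge\tau\gamma|I_k|$. Now (D.4) proves (D.5).

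Some block $k_0$ is not low. Otherwise, summing (D.5) would give $\bar e\ge3/(20\sigma)$, contrary to (D.3).

**Step 6: comparison.** Consider the signed measure
$$
\nu=\sum_k(q_k+e_k-a_k)\delta_{v_k}+\sum_ka_k\delta_{v_k'}-\bar e\,\delta_{v_{k_0}} .
$$
It has total mass zero and $\|\nu\|_1\le2\Lambda$. It is nonzero because no $v_k'$ is a center. By (D.5), its negative atoms are centers of blocks that are not low.

Put $V=b'-\int\varrho(\cdot,w)\,d\nu(w)$. Then
$$
V-(g-\psi)=\sum_ic_i\{\varrho(\cdot,X_i)-\varrho(\cdot,v_{k(i)})\}+\sum_ke_k\{\varrho(\cdot,v_{k_0})-\varrho(\cdot,v_k)\}.
$$
By (D.1), this is at most $2\Lambda\beta+\bar e$ in absolute value. Proposition 3(b) therefore yields
$$
g(x)-\psi(x)\ge-1.1-2(2\Lambda\beta+\bar e)-2\Lambda\varepsilon .
$$
Finally, $\psi(x)\ge1.2$ and $|\hat g(x)-g(x)|\le6\Lambda\beta$. Hence $\hat g(x)\ge0.02-12\Lambda\beta>0$. ∎

### E Proof of Theorem 3

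Fix a cluster $T$, with $y$, $r$ and $S$ from (A2). By Chernoff's bound, fewer than $\mu m$ labeled points fall in $S$ with probability at most $\exp(-\mu m/4)\le\exp(-\beta m/5)$.

Let $N_i=\#\{j\le m:\rho(X_i,X_j)<r-\sigma/2\}$. Given $X_i\in S$, condition (iii) gives $E\exp(N_i)\le\exp(1+\beta m/2)$. Thus some labeled $X_i\in S$ has $N_i\ge\beta m$ with probability at most $m\exp(1-\beta m/2)$. This is at most $\exp(-\beta m/5)$, because $\beta m\ge\sqrt m\ge10^4$.

Suppose that neither of these two events occurs and that $\max|\hat\rho-\rho|\le\sigma/4$. Then every unlabeled point in $T$ is protected with label $y$ and radius $r+\sigma/4$. Also, $h^*=y$ on $T$.

The two events are independent of $X_n$, and the clusters are disjoint. Their total contribution to $\mathcal E(\hat h)$ is therefore at most $2\exp(-\beta m/5)$. Adding $\Delta_n$ and the bound of Theorem 2 proves the main inequality. Part (a) follows from $Q\le2$, and part (b) from $Q=1+\sqrt{2n/\alpha}$. ∎

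### F Proof of Theorem 4

We use the following construction here and in Section G. Let $(\mathcal N,\mathsf g)$ be a closed connected Riemannian manifold of dimension $d$, with a smooth positive probability density $p$. Put $f=p^{1/\alpha}$, and embed $(\mathcal N,f^{2(\alpha-1)/d}\mathsf g)$ isometrically in Euclidean space by Nash's theorem. The given probability measure has density $f$ on the embedded manifold, and $d_\alpha^\alpha$ is the geodesic distance of $\mathsf g$.

Take $\mathcal N$ to be the product of the round projective space $\mathbb{RP}^3$ and a long circle, with points $(z,t)$. Let $p$ depend only on $t$. The clusters lie over two antipodal arcs of unit length, each of probability at least $1/4$. Let $2\eta-1$ be $\gamma$ over the half circle centered at the first arc, and $-\gamma$ elsewhere. Example 1 applies if the circle is long enough.

**Step 1: the population operator.** Let $K^\infty$ be the kernel $-\rho$, doubly centered under the law of $X$. Let $(\lambda_k^\infty,\phi_k^\infty)$ be its eigenpairs with nonzero eigenvalue; the eigenfunctions are continuous. We claim that
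$$
A(x)=\sum_k|\lambda_k^\infty|\phi_k^\infty(x)^2=\infty\quad\text{almost everywhere.}
$$

Rotations of $\mathbb{RP}^3$ preserve each eigenspace, so $A$ depends only on $t$. If the claim fails, $A$ is bounded on a set of $t$ of positive probability. Average $K^\infty\{(z,t),(z',t')\}$ over independent $t,t'$ conditioned to lie in this set. By Jensen's inequality, the resulting kernel on $\mathbb{RP}^3$ is a sum of rank one kernels with summable trace norms. It is also a function of the distance $\vartheta\in[0,\pi/2]$ from $z$ to $z'$:
$$
F(\vartheta)=C_1-C_2\,E\{\vartheta^2+\operatorname{dist}(t,t')^2\}^{1/\alpha},\qquad C_2>0 .
$$
In particular, the left derivative $F'(\pi/2)$ is negative.

On the other hand, the spherical harmonics on $\mathbb{RP}^3$ have degrees $j-1$ with $j$ odd, and multiplicities $j^2$. A continuous zonal kernel of trace class therefore has the expansion
$$
F(\vartheta)\sin\vartheta=\sum_{j\text{ odd}}F_j\,\frac{\sin j\vartheta}{j},\qquad\sum_j|F_j|<\infty .
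$$
Termwise differentiation gives $F'(\pi/2)=0$, a contradiction. (Ziegel (2014) treats the smoothness of such expansions in general.)

**Step 2: the sample Gram matrix.** For $s>0$, put $\varphi_s(\lambda)=1/(|\lambda|+s)$. With $k_x=K(x,\cdot)$,
$$
2K_0(X_1,X_1)-K(X_1,X_1)=\sum_k|\lambda_k|\phi_k(X_1)^2\ge\langle k_{X_1},\varphi_s(K)k_{X_1}\rangle_{L^2(P_n)} .
$$
By Proposition 2 and the uniform law of large numbers, $\max_{i,j}|(K-K^\infty)(X_i,X_j)|\to0$ in probability. If $\varphi_s$ is replaced by a polynomial, the law of large numbers for V-statistics shows that the right side converges in probability to its population analogue at $X_1$. All spectra lie in $[-2,2]$, so polynomial approximation extends this to $\varphi_s$.

The limit is at least $\sum_k(\lambda_k^\infty)^2\phi_k^\infty(X_1)^2/(|\lambda_k^\infty|+s)$, which increases to $A(X_1)=\infty$ as $s\downarrow0$. Hence $K_0(X_1,X_1)\to\infty$ in probability.

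In contrast, $n^{-2}\sum_{i,j}K_0(X_i,X_j)^2\le\sum_k\lambda_k^2\le4$. Exchangeability gives $EK_0(X_1,X_2)^2\le8$.

**Step 3: the SVM.** Put $\Gamma_i=K_0(X_i,X_i)$ for $i\le m$. Let $B$ be the largest absolute off-diagonal entry of $K_0$ among $X_1,\dots,X_m,X_{n-1},X_n$. By Step 2, $\min_i\Gamma_i>6m^2B$ with probability tending to one. Work on this event, which depends only on the covariates.

Put $c=\max_i|c_i|$, and suppose that $\hat h(X_{n-1})\ne\hat h(X_n)$. Then $|b|\le mBc$, so
$$
\big|Y_i\hat g(X_i)-|c_i|\Gamma_i\big|\le u:=2mBc\qquad(i\le m).
$$
If $c>0$, applying (3.3) at an index attaining $c$ gives $c(\min_i\Gamma_i-2mB)\le1$. Thus $u\le1/(2m)$ in all cases.

Put $w_i=\min\{\tau,1/\Gamma_i\}$. By (3.3) again, $(1-u)w_i\le|c_i|\le(1+u)w_i$. Since $\sum_ic_i=0$,
$$
\Big|\sum_iY_iw_i\Big|\le\tfrac12\max_iw_i .
$$
Condition on the covariates and on all labels but one of largest weight. At most one value of the remaining label satisfies this inequality, and that value has probability at most $3/4$. The two predictions therefore agree with conditional probability at least $1/4$.

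The points $X_{n-1}$ and $X_n$ lie in opposite clusters with probability at least $1/8$. So, with probability at least $1/32-o(1)$, one of them lies in a cluster and is not given its Bayes label. By symmetry, $\mathcal E(\hat h)\ge\gamma/64-o(1)$. ∎

### G Proof of Theorem 5

Put $N=\lceil\alpha\rceil$. Consider the complete bipartite graph with $N$ vertices on each side and edges of unit length. As a metric graph, it has diameter 2. On its vertices, $(\mathrm{distance}/2)^{2/\alpha}$ equals $2^{-2/\alpha}$ across the two sides and $1$ between distinct vertices of one side. Under the uniform law on the vertices, the function equal to $\pm1$ on the two sides is an eigenfunction of the centered kernel, with eigenvalue
$$
\lambda_*=\tfrac12\{2^{-2/\alpha}-(1-1/N)\}<0 .
$$
The sign follows from $(1+2\log2/\alpha)(1-1/\alpha)>1$ for $\alpha\ge4$.

Draw the graph in $\mathbb R^3$ with edges of unit length, and let $\mathcal N$ be the smoothed boundary of a thin neighborhood of it. Its geodesic distance approximates that of the graph uniformly. Place a small cluster at each vertex, give the clusters equal probabilities that sum to nearly one, and use the construction of Section F.

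Let $h^*=1$ at the points closer to a cluster of the first side than to any cluster of the second, and $h^*=-1$ elsewhere. Put $\eta=5/8+3h^*/8$. Example 1 applies, since $1/(2N)>2\mu$. For any prescribed $t>0$, a fine enough construction gives $P(Y=1)>1/2$ and $\|K^\infty h^*-\lambda_*h^*\|<t$, in the $L^2$ norm of the law of $X$.

By Proposition 2, the same inequality holds for $K$ in $L^2(P_n)$ with probability tending to one. Because $\lambda_*<0$, the Cauchy–Schwarz inequality then gives
$$
\Big\|\int h^*\Phi\,dP_n\Big\|^2=\sum_{\lambda_k>\zeta}\lambda_k\langle h^*,\phi_k\rangle^2\le\|Kh^*-\lambda_*h^*\|<t .
$$
Also $\int\Phi\,dP_n=0$, and Bessel's inequality gives $\|\Phi\|\le R:=2/\sqrt\zeta$.

Put $U_\pm=m^{-1}\sum_{i\le m}\mathbf 1\{Y_i=\pm1\}\Phi(X_i)$. Given the unordered pooled covariates, these vectors have means $\pm\frac38\int h^*\Phi\,dP_n$ and total variances $O(R^2/m)$. Let $m_\pm$ be the numbers of labels equal to $\pm1$. With probability tending to one as $m\to\infty$, uniformly in $n_u$, we thus have $\|U_+\|+\|U_-\|\le\sqrt t$ and $m_+>m_-$.

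In (3.2), use $[s]_+\ge s$ for the negative labels and $[s]_+\ge(m_-/m_+)s$ for the positive labels. The intercept cancels, and the objective is at least
$$
\tfrac12\|\omega\|^2+2\tau m_--\Lambda\sqrt t\,\|\omega\| .
$$
At $(\omega,b)=(0,1)$, the objective equals $2\tau m_-$. The minimizer therefore has $\|\omega\|\le2\Lambda\sqrt t$.

Since $m_+>m_-$ and $\sum_ic_i=0$, some positively labeled point has $c_i<\tau$, and hence $\hat g(X_i)\ge1$. It follows that $\hat g\ge1-4\Lambda R\sqrt t$ at every pooled covariate. Choose $t<(4\Lambda R)^{-2}$. Then FD-SVM predicts $1$ everywhere with probability tending to one. The clusters of the second side have margin $1/2$ and total probability close to $1/2$, which proves the theorem. ∎
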